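# Square-root sparsity for Euclidean sections and ℓ₂-ℓ₁ compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dense random matrices with $O(k\log(N/k))$ rows allow every signal in $\mathbb R^N$ to be recovered with the $\ell_2$-$\ell_1$ error guarantee. Expander matrices of the same size are very sparse, but their analysis gives only the weaker $\ell_1$-$\ell_1$ guarantee. We prove that $O(\sqrt k\log(N/k))$ nonzero entries per column suffice for the $\ell_2$-$\ell_1$ guarantee, with the optimal number of rows and a simple iterative decoder. This follows from a version of Gordon's theorem, for arbitrary sets, in which a random matrix with $m$ rows has only $O(\sqrt{m\log(eN/m)})$ nonzero entries per column.**

**The square root is necessary for stable recovery. If $N\geqslant m\sqrt k$, every real matrix whose decoder tolerates a small constant relative error in each measurement has a column with $\Omega(\sqrt k)$ nonzero entries. Allowing polylogarithmic factors in the number of rows and in the sparsity, we also obtain one matrix for all signals with randomized decoding in time $k\,\mathrm{polylog}\,N$, or deterministic decoding in time $k^{3/2}\,\mathrm{polylog}\,N$. Our matrices are random rather than explicit.**

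## I. Introduction

A sensing matrix $A\in\mathbb R^{m\times N}$ compresses a signal $x$ to the sketch $Ax$. From the sketch, a decoder must find a vector $x^\#$ that is close to $x$ whenever $x$ is nearly $k$-sparse. Let $\sigma_k(x)$ be obtained from $x$ by keeping its $k$ entries of largest magnitude. Two standards of accuracy are common, and both are required for all $x$ with the same matrix. The $\ell_2$-$\ell_1$ guarantee is

$$\|x-x^\#\|_2\leqslant O(1)\,\tau_k(x),\qquad\text{where }\ \tau_k(x)=\frac{\|x-\sigma_k(x)\|_1}{\sqrt k}.\tag{1}$$

The weaker $\ell_1$-$\ell_1$ guarantee is

$$\|x-x^\#\|_1\leqslant O(1)\,\|x-\sigma_k(x)\|_1.\tag{2}$$

Dense random matrices achieve (1) with the optimal $m=O(k\log(N/k))$ rows [7]. Expander graphs achieve (2) with the same number of rows and *column weight* $O(\log(N/k))$ [2]. The column weight is the largest number of nonzero entries in a column. It measures the cost of updating the sketch when one coordinate of $x$ changes.

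Guruswami, Lee and Wigderson [16] draw attention to this divide. Their iterative decoder for expander codes over the reals is shown to achieve only (2), as are the matching pursuit algorithms of [19], [3]. They also recall that (1) is a geometric property of the kernel. By a result of Kashin and Temlyakov [21], it holds for $k$ up to order $N/\Delta(\ker A)^2$, where

$$\Delta(X)=\sup_{0\neq x\in X}\frac{\sqrt N\|x\|_2}{\|x\|_1}$$

is the distortion. The optimal distortion is of order $\sqrt{(N/m)\log(eN/m)}$ when this is below $\sqrt N$ [20], [11]. For $m=N/2$, the Tanner subspaces of [15], [16] have distortion $2^{O(1/\delta)}$ with column weight $N^\delta$, and random sparse matrices show a similar tradeoff [17]. Those results concern $m$ proportional to $N$. We ask how sparse a matrix of optimal distortion can be when $m$ is much smaller than $N$.

The usual route to (1) is the restricted isometry property (RIP), and it cannot produce sparse matrices. Chandar [8] proved that RIP requires column weight $\Omega(\min\{k,N/m\})$. Nelson and Nguyễn [22] raised this to $\Omega(k\log(N/k))$ when the number of rows is optimal and $k\leqslant N/\mathrm{polylog}\,N$, so that some column has a constant fraction of its entries nonzero. The sparse versions of Gordon's theorem due to Bourgain, Dirksen and Nelson [6] preserve Euclidean norms, and are subject to the same bounds. Recovery can hold without RIP [10], but the constant small-ball probability used there is unavailable when the density of the matrix tends to zero.

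We show that column weight $O(\sqrt k\log(N/k))$ suffices for (1), with the optimal number of rows. Weight $O(\sqrt k\log N)$ was known to suffice for estimating *each coordinate* to within $\|x\|_1/\sqrt k$ [23]. Guarantee (1) bounds the Euclidean norm of the entire error vector by a quantity of at most that order.

The reason for the square root is simple. In a sign matrix of column weight $d$, a unit vector on $k$ columns that share a row can put the value $\sqrt k$ in that row. The row then has energy $k$, against a typical total of $d$, so RIP fails unless $d\gtrsim k$. If large measurements are charged linearly instead of quadratically, the same row costs only about $\sqrt k$. We prove that with this change, sparse random matrices preserve the norms of all vectors in any given set of small Gaussian width. The modified energy is Huber's loss [18]. Our decoder is iterative hard thresholding [4] applied to that loss, a combination proposed in [24] for impulsive noise.

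We then prove a lower bound of $\Omega(\sqrt k)$ for arbitrary real matrices. It assumes that $N\geqslant m\sqrt k$ and that the decoder tolerates a small constant relative error in each measurement, as ours does. Finally, we give a sparse matrix with $k\,\mathrm{polylog}\,N$ rows from which (1) is obtained in randomized time $k\,\mathrm{polylog}\,N$, or deterministic time $k^{3/2}\,\mathrm{polylog}\,N$. The best earlier bound of this form known to us is $k^2\,\mathrm{polylog}\,N$ [13].

Three things remain unsettled. Our matrices are not explicit. A factor $\log(N/k)$ separates our upper and lower bounds. We also do not know whether the lower bound holds for all decoders that rely on exact measurements.

## II. Euclidean sections from sparse sign matrices

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and logarithms are natural. The Gaussian width of a bounded set $T\subset\mathbb R^N$ is $w(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$, where $g$ is a standard Gaussian vector.

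*Definition 1:* For $0<d\leqslant m$, a *sparse sign matrix with parameter $d$* is a random $m\times N$ matrix with independent entries. Each entry equals $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise, where $p=d/m$.

*Definition 2 (Clipped energy):* Let $\rho(t)=t^2$ for $|t|\leqslant1$, and $\rho(t)=2|t|-1$ otherwise. For $v\in\mathbb R^m$, put
$$\Phi(v)=\frac1d\sum_{r=1}^m\rho(v_r).$$

*Theorem 1:* For every $\delta\in(0,1)$ there is $C_0=C_0(\delta)\geqslant 1$ with the following property. Let $T$ be a subset of the Euclidean unit ball of $\mathbb R^N$, let $m\leqslant N$, and suppose that

$$m\geqslant C_0\,w(T)^2,\qquad C_0\sqrt{m\log(eN/m)}\leqslant d\leqslant m/C_0.\tag{3}$$

With probability at least $1-\delta$, a sparse sign matrix $A$ with parameter $d$ has column weight at most $2d$ and satisfies

$$\Big|\sqrt{\Phi(Ax)}-\|x\|_2\Big|\leqslant\delta\qquad\text{for all }x\in T.\tag{4}$$

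In particular, $\ker A$ contains no unit vector of $T$. Up to constants, this is the conclusion of Gordon's escape theorem for Gaussian matrices [14]. The low $M^*$ estimate [25] and the Kashin–Garnaev–Gluskin bound follow in the usual way.

*Corollary 2:* Let $m\leqslant N$.

(a) Let $d$ satisfy the second condition of (3) with $C_0=C_0(0.01)$, and let $K\subset\mathbb R^N$ be a symmetric convex body. With probability at least $0.99$, every $x\in K\cap\ker A$ satisfies $\|x\|_2\leqslant Cw(K)/\sqrt m$.

(b) There is a matrix $A\in\{0,\pm1\}^{m\times N}$ with column weight $O(\sqrt{m\log(eN/m)})$ and
$$\Delta(\ker A)=O\Big(\sqrt{\tfrac Nm\log\tfrac{eN}m}\Big).$$

For (a), apply Theorem 1 to the unit vectors of $K/r$, where $r=\sqrt{C_0}\,w(K)/\sqrt m$. For (b), apply it with the smallest permitted $d$ to the unit vectors with $\|x\|_1\leqslant\sqrt k$, where $k=\lfloor cm/\log(eN/m)\rfloor$. Their width is bounded by (G1) below. If $k=0$, or if no $d$ is permitted, then $m=O(\log(eN/m))$ and the zero matrix suffices. Splitting each row into its positive and negative parts gives a 0/1 matrix with $2m$ rows and the same bounds.

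The rest of this section proves Theorem 1. Let $\psi(t)=\max\{-1,\min\{1,t\}\}$. The function $\rho$ is convex, $\rho'=2\psi$, and

$$\psi(t)^2\leqslant\rho(t)=t^2-(|t|-1)_+^2=\max_{|y|\leqslant1}\,(2yt-y^2).\tag{5}$$

The function $\sqrt\rho$ is even, and it is increasing and concave on $[0,\infty)$. Hence it is subadditive, and Minkowski's inequality gives

$$\sqrt{\Phi(v+v')}\leqslant\sqrt{\Phi(v)}+\sqrt{\Phi(v')}.\tag{6}$$

We use Bernstein's inequality in its moment form [5, Section 2.8]. If the $X_i$ are independent and $\sum_i\mathbb E|X_i|^q\leqslant\frac{q!}2Va^{q-2}$ for all integers $q\geqslant2$, then
$$\Pr\Big[\Big|\sum_i(X_i-\mathbb EX_i)\Big|\geqslant u\Big]\leqslant2\exp\Big(-\frac{u^2}{2(V+au)}\Big).$$

We also use four standard facts about Gaussian width [26, Chapters 7, 8 and 10].

* **(G1)** The set $\{x:\|x\|_2\leqslant1,\ \|x\|_1\leqslant\sqrt k\}$ has width at most $C\sqrt{k\log(eN/k)}$. It contains all $k$-sparse vectors of the unit ball.
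* **(G2)** (Sudakov–Fernique.) If $\varphi$ is 1-Lipschitz and $\varphi(0)=0$, then $w(\varphi(T))\leqslant2w(T)$.
* **(G3)** (Sudakov.) The set $T$ contains a Euclidean $\delta$-net of size at most $\exp(Cw(T)^2/\delta^2)$.
* **(G4)** (Talagrand.) Let $\zeta$ have independent symmetric coordinates with $\Pr[|\zeta_j|>u]\leqslant2e^{-u^2/4V}$ for all $u>0$. With probability at least $1-2e^{-t^2}$,
$$\sup_{x\in T}|\langle\zeta,x\rangle|\leqslant C\sqrt V\Big(w(T)+t\sup_{x\in T}\|x\|_2\Big).$$

### A. Adding one block of coordinates

We will build up a vector in blocks, starting from its largest coordinates. The first lemma controls one step. Its failure probability improves as the block becomes flatter.

*Lemma 3:* Fix $v\in\mathbb R^m$ with $\Phi(v)\leqslant3$, and $z\in\mathbb R^N$ with $\|z\|_2\leqslant1$ and $\|z\|_\infty\leqslant b$. For $0<\varepsilon\leqslant1$,
$$\Pr\Big[\big|\Phi(v+Az)-\Phi(v)-\|z\|_2^2\big|>\varepsilon+7p\|z\|_2^2\Big]\leqslant4\exp\Big(-\frac{c\,\varepsilon^2d}{p+b}\Big).$$

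*Proof:* Put $\kappa=p+b$. The variables $\xi_r=(Az)_r$ are independent and symmetric, with variance $p\|z\|_2^2$. Write
$$\rho(v_r+\xi_r)-\rho(v_r)=2\psi(v_r)\xi_r+R_r.$$
Since $\rho'$ is nondecreasing, 2-Lipschitz and bounded by 2, we have
$$0\leqslant R_r\leqslant\bar R_r:=\min\{\xi_r^2,4|\xi_r|\}.$$

*The linear terms.* Their sum is $\sum_{r,j}2\psi(v_r)z_jA_{rj}$. The summands are independent, centered and bounded by $2b$. By (5), their total variance is at most $12pd$. By Bernstein's inequality, the sum exceeds $\varepsilon d/2$ in magnitude with probability at most $2\exp(-c\varepsilon^2d/\kappa)$.

*The mean of $R_r$.* We claim that

$$0\leqslant p\|z\|_2^2-\mathbb ER_r\leqslant p\|z\|_2^2\big(p+2\psi(v_r)^2\big).\tag{7}$$

The left inequality follows from $R_r\leqslant\xi_r^2$. When $|v_r|\geqslant1$, the right one follows from $R_r\geqslant0$. When $|v_r|<1$, the middle expression equals $\mathbb E(|v_r+\xi_r|-1)_+^2$ by (5), and
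$$(|v_r+\xi_r|-1)_+\leqslant(|\xi_r|-1)_++|v_r||\xi_r|.$$
Let $Q=\sum_{i\neq j}A_{ri}A_{rj}z_iz_j$. Then $\xi_r^2\leqslant1+Q$, so $(|\xi_r|-1)_+\leqslant|Q|/2$. Also $\mathbb EQ^2\leqslant2p^2\|z\|_2^4$. Squaring the last display and taking expectations proves (7). Summing (7) over $r$ gives
$$\Big|\frac1d\sum_r\mathbb ER_r-\|z\|_2^2\Big|\leqslant p\|z\|_2^2\big(1+2\Phi(v)\big)\leqslant7p\|z\|_2^2.$$

*Concentration of $\sum_rR_r$.* The power series
$$M(\lambda)=\mathbb Ee^{\lambda\xi_r}=\prod_j\big(1+p(\cosh\lambda z_j-1)\big)$$
is dominated coefficientwise by $e^{f(\lambda)}$, where $f(\lambda)=p\sum_j(\cosh\lambda z_j-1)$. For $0\leqslant\lambda\leqslant1/b$ we have $f\leqslant p\lambda^2$, $f'\leqslant2p\lambda$ and $f''\leqslant2p$. Therefore
$$\mathbb E\,\xi_r^2e^{\lambda\xi_r}=M''(\lambda)\leqslant(f''+f'^2)e^f\leqslant2p\,e^{3p\lambda^2}.$$
Taking $\lambda=\min\{u/(6p),1/b\}$ and using symmetry, we obtain
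$$\mathbb E\big[\xi_r^2\,\mathbf 1_{|\xi_r|>u}\big]\leqslant4p\exp\Big(-\frac{\min\{u^2,4u\}}{12\kappa}\Big).$$
Equivalently, $\mathbb E[\xi_r^2\mathbf 1_{\bar R_r>y}]\leqslant4p\,e^{-y/(12\kappa)}$. Integrating against $(q-1)y^{q-2}\,dy$ gives, for $q\geqslant2$,
$$\mathbb ER_r^q\leqslant\mathbb E\,\xi_r^2\bar R_r^{\,q-1}\leqslant4p\,(q-1)!\,(12\kappa)^{q-1}.$$
Bernstein's inequality now applies with $V=48d\kappa$ and $a=12\kappa$. Thus $\sum_rR_r$ deviates from its mean by more than $\varepsilon d/2$ with probability at most $2\exp(-c\varepsilon^2d/\kappa)$. The three estimates together prove the lemma. ∎

### B. Short flat vectors

The second lemma will absorb all errors made in discretizing $T$.

*Lemma 4:* Suppose that $pd\geqslant\log(eN/m)$ and that $\delta$ is below a sufficiently small absolute constant. Let $U\subset\mathbb R^N$ satisfy $w(U)\leqslant\delta\sqrt m$, and suppose that every $u\in U$ has $\|u\|_2\leqslant2\delta$ and $\|u\|_\infty\leqslant2\delta p$. With probability at least $1-3e^{-2m}$, we have $\Phi(Au)\leqslant C\delta$ for all $u\in U$.

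*Proof:* Let $Y=\{y\in[-1,1]^m:\|y\|_2\leqslant\sqrt d\}$ and $V=pd$. Fix $y\in Y$. The vector $\zeta=A^{\mathsf T}y$ has independent symmetric coordinates, and $\mathbb Ee^{\lambda\zeta_j}\leqslant e^{V\lambda^2}$ for $|\lambda|\leqslant1$. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is obtained by clipping each coordinate to $[-2V,2V]$. Chernoff's bound gives, for $u>0$,
$$\Pr[|\zeta_j'|>u]\leqslant2e^{-u^2/4V},\qquad\Pr[|\zeta_j''|>u]\leqslant2e^{-V-u}.$$

Apply (G4) to $\zeta'$ with $t=2\sqrt m$. Except with probability $2e^{-4m}$,
$$\sup_{u\in U}|\langle\zeta',u\rangle|\leqslant C\delta\sqrt{Vm}=C\delta d.$$
For the other part,
$$\mathbb Ee^{\|\zeta''\|_1/2}\leqslant(1+2e^{-V})^N\leqslant e^m.$$
So, except with probability $e^{-4m}$, we have $\|\zeta''\|_1\leqslant10m$, and then $|\langle\zeta'',u\rangle|\leqslant20\delta d$ on $U$.

The body $Y$ has a $\frac12$-net of size at most $5^m$ in its own norm. The maximum of a seminorm on $Y$ is at most twice its maximum on this net. By a union bound, with probability at least $1-3e^{-2m}$,
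$$|\langle y,Au\rangle|\leqslant\eta d\qquad(y\in Y,\ u\in U),$$
where $\eta=C\delta\leqslant1/2$.

By (5), $d\,\Phi(Au)$ is the maximum of $2\langle y,Au\rangle-\|y\|_2^2$ over $y\in[-1,1]^m$. This expression is at most $2\eta d$ for $y\in Y$. If instead $\|y\|_2=t\sqrt d$ with $t>1$, then $y/t\in Y$, and the expression is at most $2\eta td-t^2d\leqslant0$. Hence $\Phi(Au)\leqslant2\eta$. ∎

### C. Proof of Theorem 1

It suffices to prove (4) with $C\sqrt\delta$ on the right, for all sufficiently small $\delta$. Put $L=\log(eN/m)$. We take $C_0\geqslant1/\delta$, so that $p\leqslant\delta$.

Condition (3) implies $m\geqslant C_0^4L$. Thus $\log N\leqslant L+\log m\leqslant2d/C_0$. Some column has weight above $2d$ with probability at most $Ne^{-d/3}$, which is at most $\delta/4$ for large $C_0$.

Let $s=2^J$ be the least power of two that is at least $(\delta p)^{-2}$, and put $b=s^{-1/2}\leqslant\delta p$. By (3), $s\leqslant2m/(\delta^2C_0^2L)$. It follows that
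$$\alpha:=\frac sm\log\frac{eN}{\delta s}+\frac{w(T)^2}{\delta^2m}$$
tends to zero as $C_0\to\infty$, uniformly in $m,N,d$ and $T$. We may therefore assume that $\alpha$ is as small as we like in terms of $\delta$.

*Discretization.* Let $\bar x$ be the vector $x$ with each coordinate clipped to $[-b,b]$. By (G2) and (G3), the set $\bar T=\{\bar x:x\in T\}$ has width at most $2w(T)$ and contains a $\delta$-net of size at most $e^{C\alpha m}$.

Given $x\in T$, rank its coordinates by decreasing magnitude. For $\ell<J$, let $I_\ell$ consist of the coordinates of ranks $2^\ell,\dots,2^{\ell+1}-1$. Let $I_J$ consist of the rest. Then $|x_j|\leqslant2^{-\ell/2}$ on $I_\ell$, and $x=\bar x$ on $I_J$.

Choose a net point $z$ with $\|\bar x-z\|_2\leqslant\delta$. Define $x'$ to equal $z$ on $I_J$. On the other coordinates, obtain $x'$ by rounding $x$ toward zero to a multiple of $\delta b$. The restrictions $z_\ell$ of $x'$ to the sets $I_\ell$ satisfy
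$$\|z_\ell\|_2\leqslant1,\qquad\|z_\ell\|_\infty\leqslant2^{-\ell/2},\qquad\sum_{\ell=0}^J\|z_\ell\|_2^2\leqslant2.$$

Let $U=\{x-x':x\in T\}$. Each $u=x-x'$ has $\|u\|_2\leqslant2\delta$ and $\|u\|_\infty\leqslant2b$. It differs from $\bar x-z$ by an $s$-sparse vector of norm at most $2\delta$. By (G1),
$$w(U)\leqslant4w(T)+C\delta\sqrt{s\log(eN/s)}\leqslant C\delta\sqrt{\alpha m}\leqslant\delta\sqrt m.$$
Since $pd=d^2/m\geqslant L$, Lemma 4 shows that, except with probability $\delta/4$,

$$\Phi(A(x-x'))\leqslant C\delta\qquad\text{for all }x\in T.\tag{8}$$

*Counting.* For $i<J$, the number of possible pairs $(I_i,z_i)$ is at most
$$\Big(\frac{eN}{2^i}\cdot\frac{3\cdot2^{(J-i)/2}}\delta\Big)^{2^i}\leqslant\exp\big(C\alpha m\,(1+J-i)\,2^{-(J-i)}\big).$$
Given these pairs, $z_J$ is determined by the net point $z$. Hence, for each $\ell\leqslant J$, the number of possible sequences $(z_0,\dots,z_\ell)$ is at most

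$$\exp\big(C\alpha m\,2^{-3(J-\ell)/4}\big).\tag{9}$$

*Adding the blocks.* Fix such a sequence. Put $v_i=A(z_0+\dots+z_i)$, $v_{-1}=0$, and $\varepsilon_\ell=\delta\,2^{-(J-\ell)/8}$. Say that the sequence *fails* if $\Phi(v_{\ell-1})\leqslant3$ and
$$\big|\Phi(v_\ell)-\Phi(v_{\ell-1})-\|z_\ell\|_2^2\big|>\varepsilon_\ell+7p\|z_\ell\|_2^2.$$
The blocks have disjoint supports, so $Az_\ell$ is independent of $v_{\ell-1}$. Moreover $p+2^{-\ell/2}\leqslant2p\,2^{(J-\ell)/2}$. By Lemma 3, the sequence fails with probability at most
$$4\exp\big(-c\delta^2m\,2^{-3(J-\ell)/4}\big).$$
For small $\alpha$, this outweighs (9). Since $m\geqslant2^J/\alpha$, the probability that any sequence fails is at most
$$\sum_{\ell\geqslant0}4\exp(-c\delta^22^\ell/\alpha)\leqslant\delta/2.$$

Suppose that no sequence fails. Induction on $\ell$ gives
$$\Big|\Phi(v_\ell)-\sum_{i\leqslant\ell}\|z_i\|_2^2\Big|\leqslant\sum_{i\leqslant\ell}\big(\varepsilon_i+7p\|z_i\|_2^2\big)\leqslant27\delta.$$
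For $\delta\leqslant1/27$, this also maintains the condition $\Phi(v_\ell)\leqslant3$ needed in the next step. At $\ell=J$ we obtain $|\Phi(Ax')-\|x'\|_2^2|\leqslant27\delta$. Combining this with (6), (8) and $\|x-x'\|_2\leqslant2\delta$ proves the theorem. ∎

## III. Using these matrices for compressed sensing

Corollary 2 and [21] already show that $\ell_1$-minimization achieves (1) with a sparse matrix. We now give an iterative algorithm, which also handles noise. Noise will be measured in the norm
$$\|v\|_H=\inf\{\lambda>0:\Phi(v/\lambda)\leqslant1\}.$$
This norm is monotone in the magnitudes of the coordinates, and $\|v\|_H\leqslant\|v\|_2/\sqrt d$.

*Theorem 5 (Main):* For $1\leqslant k\leqslant cN$, there is a matrix $A\in\{0,\pm1\}^{m\times N}$ with $m=O(k\log(N/k))$ and column weight at most $2d$, where $d=O(\sqrt k\log(N/k))$, for which the following holds. A deterministic algorithm, given $y=Ax+e$ for arbitrary $x\in\mathbb R^N$ and $e\in\mathbb R^m$, produces iterates satisfying

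$$\|x^{(n)}-x\|_2\leqslant2^{-n}\|x\|_2+C\,\tau_k(x)+C\|e\|_H.\tag{10}$$

Each iteration takes $O(Nd)$ operations. Moreover, if $|e_r|\leqslant\gamma|(Ax)_r|$ for all $r$, then

$$\|e\|_H\leqslant2\gamma\big(\|x\|_2+\tau_k(x)\big).\tag{11}$$

The columns of $A$ have Euclidean norm of order $\sqrt d$. So (10) includes the noise tolerance familiar from dense matrices with unit columns [7].

To choose $A$, apply Theorem 1 with $\delta=10^{-5}$ to the $6k$-sparse vectors of the unit ball. By (G1), we may take $m=\lceil Ck\log(eN/k)\rceil$ and $d=C_0\sqrt{m\log(eN/m)}$. Fix a matrix satisfying the conclusion. For a $6k$-sparse unit vector $h$, (4) gives $\Phi(Ah/2)\leqslant1$. With convexity, it also gives $\Phi(2Ah)\geqslant2\Phi(Ah)>1$. Hence

$$\tfrac12\|h\|_2\leqslant\|Ah\|_H\leqslant2\|h\|_2\qquad\text{for all $6k$-sparse }h.\tag{12}$$

### A. Iterative decoding with a clipped residual

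Start from $x^{(0)}=0$. One iteration is the following, with $\psi$ applied coordinatewise.

> Compute the residual $v=y-Ax^{(n)}$ and the level $\lambda=8\|v\|_H$. If $\lambda=0$, keep $x^{(n)}$. Otherwise set
> $$g=\frac1dA^{\mathsf T}\psi(v/\lambda),\qquad x^{(n+1)}=\sigma_{2k}\big(x^{(n)}+\lambda g\big).$$

To compute $\|v\|_H$, sort the magnitudes of the entries of $v$. They determine $m+1$ intervals, on each of which $\Phi(v/\lambda)$ is a quadratic in $1/\lambda$. The cost of an iteration is therefore $O(Nd+m\log m)=O(Nd)$.

### B. Analysis of the iteration

Let $x^*=\sigma_{2k}(x)$. Split $x$ into consecutive blocks of $k$ coordinates, in order of decreasing magnitude. The $\ell_2$ norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of its predecessor. Summing from the third block on and using (12), we get

$$\|x-x^*\|_2\leqslant\tau_k(x),\qquad\|A(x-x^*)\|_H\leqslant2\tau_k(x).\tag{13}$$

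In particular $\|Ax\|_H\leqslant2\|x\|_2+2\tau_k(x)$, which proves (11).

Write $y=Ax^*+e'$ and $\nu=\|e'\|_H$, so that $\nu\leqslant2\tau_k(x)+\|e\|_H$. Put $E_n=\|x^*-x^{(n)}\|_2$. In view of (13), the bound (10) will follow from

$$E_{n+1}\leqslant\tfrac12E_n+C\nu.\tag{14}$$

By (12), the level used in this iteration satisfies
$$4E_n-8\nu\leqslant\lambda\leqslant16E_n+8\nu.$$
If $\lambda=0$, then $E_{n+1}=E_n\leqslant2\nu$. Otherwise let $h=(x^*-x^{(n)})/\lambda$. Let $\Omega$ be the union of the supports of $x^*$, $x^{(n)}$ and $x^{(n+1)}$, so $|\Omega|\leqslant6k$. The vector $x^{(n+1)}$ is a best $2k$-sparse approximation of $(x^{(n)}+\lambda g)_\Omega$, so it is at least as close to that vector as $x^*$ is. Therefore

$$E_{n+1}\leqslant2\lambda\|g_\Omega-h\|_2.\tag{15}$$

*Case 1: $\nu\leqslant\delta^2E_n$.* Here $3E_n\leqslant\lambda\leqslant17E_n$, so $\|h\|_2\leqslant1/3$. Convexity gives $\Phi(e'/\lambda)\leqslant\nu/\lambda\leqslant\delta^2$. Consider the convex function
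$$F(u)=\Phi(Au+e'/\lambda),\qquad u\in\mathbb R^\Omega.$$
Its gradient at $h$ is $2g_\Omega$. By (4) and (6), $|\sqrt{F(u)}-\|u\|_2|\leqslant2\delta$ on the unit ball, and hence $|F(u)-\|u\|_2^2|\leqslant5\delta$ there.

Let $u\in\mathbb R^\Omega$ be a unit vector and let $t=\sqrt{10\delta}=0.01$. By convexity,
$$2t\langle g,u\rangle\leqslant F(h+tu)-F(h)\leqslant2t\langle h,u\rangle+t^2+10\delta.$$
Thus $\|g_\Omega-h\|_2\leqslant0.01$, and (15) gives $E_{n+1}\leqslant0.34E_n$.

*Case 2: $\nu>\delta^2E_n$.* Now $E_n$ and $\lambda$ are both $O(\nu)$. Let $a=\psi(v/\lambda)$. By (5), $\|a\|_2^2\leqslant d\,\Phi(v/\lambda)\leqslant d/8$. For a unit vector $u\in\mathbb R^\Omega$, (5) and (4) give
$$2\langle a,Au\rangle\leqslant d\,\Phi(Au)+\|a\|_2^2\leqslant2d.$$
Hence $\|g_\Omega\|_2\leqslant1$, and (15) gives $E_{n+1}\leqslant2(\lambda+E_n)=O(\nu)$.

This proves (14), and with it Theorem 5. ∎

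## IV. The square root is necessary for stable recovery

Storing a measurement with a fixed number of significant digits introduces a small relative error. The next definition asks that a decoder still return something useful in that situation.

*Definition 3:* Let $K\geqslant1$ and $0<\gamma\leqslant1$. A matrix $A$ is *$(k,K,\gamma)$-stable* if there is a map $D:\mathbb R^m\to\mathbb R^N$ such that
$$\|D(Ax+e)-x\|_2\leqslant\tfrac14\|x\|_2+K\tau_k(x)$$
for all $x$ and all $e$ with $|e_r|\leqslant\gamma|(Ax)_r|$ for every $r$.

No efficiency is required of $D$. By (10) and (11), three iterations show that the matrix of Theorem 5 is stable with absolute constants $K$ and $\gamma$.

*Theorem 6:* If a real $m\times N$ matrix of column weight $d$ is $(k,K,\gamma)$-stable, then
$$d\geqslant\min\Big\{\frac{\gamma\sqrt k}{12K},\ \frac{\gamma^2N}{64m}\Big\}.$$

Thus, when $N\geqslant m\sqrt k$, the column weight in Theorem 5 is optimal among stable matrices up to a factor $O(\log(N/k))$.

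The proof hides one large coordinate behind a signal of small norm. We find that signal using Ball's plank theorem [1]: if $\varphi_r$ are linear functionals of norm one on a finite-dimensional real normed space, and $w_r>0$ satisfy $\sum_rw_r\leqslant1$, then some point $z$ of the unit ball has $|\varphi_r(z)|\geqslant w_r$ for all $r$.

*Proof:* Equip $\mathbb R^N$ with the norm
$$\|z\|_*=\max\{\|z\|_2,\ K\|z\|_1/\sqrt k\}.$$
Discard zero rows of $A$. Let $\omega_r$ be the dual norm of row $r$, and put $B_{ri}=|A_{ri}|/\omega_r$. We claim that

$$\sum_rB_{ri}>\gamma/4\qquad\text{for every column }i.\tag{16}$$

Suppose that (16) fails for some $i$. Apply the plank theorem to the normalized rows that meet column $i$, with $w_r=4B_{ri}/\gamma$, and divide the resulting point by 4. This gives a vector $z$ with
$$\|z\|_*\leqslant\tfrac14,\qquad|A_{ri}|\leqslant\gamma|(Az)_r|\quad\text{for all }r.$$
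Let $u_i$ be the $i$th coordinate vector. Then $A(z+u_i)$ is both the exact sketch of $z+u_i$ and a permitted noisy sketch of $z$. Both signals have $K\tau_k\leqslant K\|z\|_1/\sqrt k\leqslant1/4$. The decoder's output must therefore lie within $5/16$ of $z$ and within $9/16$ of $z+u_i$. This is impossible, so (16) holds. In particular $d\geqslant1$.

Now assume that $d<\gamma\sqrt k/(12K)$. Put $q=\lfloor k/K^2\rfloor$ and $\beta=\gamma/(8d)$. Then $k/K^2>144$ and $q\beta^2>1$. On $q$-sparse vectors, $\|\cdot\|_*$ coincides with $\|\cdot\|_2$. So the squares of any $q$ or fewer entries in a row of $B$ sum to at most 1.

Call an entry of $B$ *large* if it is at least $\beta$. Each row has fewer than $q$ large entries. Their squares sum to at most 1, so their sum is at most $1/\beta$. In each column, the entries that are not large sum to at most $\gamma/8$, so by (16) the large ones sum to more than $\gamma/8$. Summing the large entries in both ways gives $N\gamma/8<m/\beta$, that is, $d>\gamma^2N/(64m)$. ∎

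## V. Recovery in sublinear time

The algorithm of Section III examines all $N$ coordinates. With a polylogarithmic factor more rows this can be avoided, while keeping square-root sparsity. In this section the decoder has random access to the stored matrix, and it outputs a list of nonzero entries.

*Theorem 7:* For $N\geqslant3$ and $1\leqslant k\leqslant N$, there is a 0/1 matrix with $k\,\mathrm{polylog}\,N$ rows and column weight $\sqrt k\,\mathrm{polylog}\,N$ that has the following property. For every $x$, a vector $x^\#$ satisfying (1) can be computed from the exact sketch of $x$

* by a deterministic algorithm in time $k^{3/2}\,\mathrm{polylog}\,N$, and
* by a randomized algorithm in time $k\,\mathrm{polylog}\,N$, with failure probability at most $1/N$ over its own coins.

Hashing, bit tests and medians are standard tools [9], [12], and the use of a separate sketch for each scale of the signal appears in [13]. The point here is that scale $t$ needs only about $\sqrt{k/t}$ hash functions, and that the scales can be combined without a restricted isometry.

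We start from Chaining Pursuit [12]. It provides a 0/1 matrix with $O(k\log^2N)$ rows and polylogarithmic column weight. For every $x$, its deterministic decoder runs in time $k\,\mathrm{polylog}\,N$ and returns a $k$-sparse vector $x_0$ with
$$\|x-x_0\|_1\leqslant O(\log N)\,\|x-\sigma_k(x)\|_1.$$

Let $z=x-x_0$, and let $K$ be the least power of two that is at least $k\log^3N$. If $K>N$, the identity matrix proves the theorem. Otherwise it suffices to find $\hat z$ with

$$\|\hat z-z\|_2^2\leqslant O(\log N)\,\|z\|_1^2/K\tag{17}$$

and to output $x_0+\hat z$.

### A. The matrix and the algorithm

For each *scale* $t=1,2,4,\dots,K$, choose a family $\mathcal F_t$ of
$$d_t=\lceil440\sqrt{K/t}\,\log N\rceil$$
functions from the $N$ coordinates to $b_t=\lceil td_t/\log N\rceil$ buckets. We require that, whenever $S\subseteq S'$ and $|S|\leqslant2t$,

$$\#\{(f,j)\in\mathcal F_t\times S':f(j)\in f(S\setminus\{j\})\}\leqslant22\,|S'|\log N.\tag{18}$$

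Independent uniformly random functions have this property with positive probability. To see this, let $n=|S'|$ and order $S'$ with $S$ first. Call $(f,j)$ a *hit* if $f(j)=f(i)$ for an earlier $i\in S$. The left side of (18) is at most twice the number of hits. That number is stochastically dominated by a binomial variable of mean $2tnd_t/b_t\leqslant2n\log N$. It therefore exceeds $11n\log N$ with probability at most $N^{-7n}$. There are at most $(2N)^n$ pairs $S\subseteq S'$ with $|S'|=n$, so a union bound over the pairs, $n$ and $t$ succeeds.

For each bucket of each function, the sketch records the sum of the signal over the bucket. For each binary digit of the coordinate index, it also records the sum over those coordinates in the bucket whose digit is 1. These measurements add $O(K\log^3N)$ rows and column weight $O(\sqrt K\log^2N)$.

At scale $t$, the deterministic decoder selects all of $\mathcal F_t$. The randomized decoder selects $\lceil C\log N\rceil$ independent uniform members. Both then do the following.

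> For each selected function, subtract the contribution of $x_0$ from its measurements. From each bucket read off one candidate index, choosing each digit according to which of the two corresponding parts of the bucket has the larger sum in magnitude. For each valid candidate $i$, let $z^{(t)}_i$ be the median of the sums of the buckets containing $i$ under the selected functions. Set all other entries of $z^{(t)}$ to zero.

For $t<K$, obtain $D_t$ from $z^{(2t)}-z^{(t)}$ by setting its $3t$ entries of largest magnitude to zero. The estimate is
$$\hat z=z^{(1)}+\sum_{t<K}D_t.$$

At each scale there are $O(K\log N)$ candidates, so each selected function costs $K\,\mathrm{polylog}\,N$ operations. This gives the two running times in the theorem.

### B. Analysis of the algorithm

We may assume $z\neq0$. Put $\eta_t=\|z\|_1/\sqrt{Kt}$. Say that $f\in\mathcal F_t$ is *quiet* for $i$ if
$$\sum_{j\neq i:\ f(j)=f(i)}|z_j|\leqslant\eta_t.$$
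Call $i$ *good* at scale $t$ if at least three quarters of $\mathcal F_t$ is quiet for it, and *bad* otherwise.

We claim that fewer than $t$ coordinates are bad at scale $t$. Suppose that $S_0$ is a set of $t$ bad coordinates. Let $S$ consist of $S_0$ together with the $t$ coordinates of $z$ of largest magnitude. For $j\notin S$, let $n_j$ count the $f\in\mathcal F_t$ with $f(j)\in f(S)$.

By (18), any $n$ of the numbers $n_j$ sum to at most $22(n+2t)\log N$. Summation by parts, in order of decreasing $|z_j|$, gives
$$\sum_{j\notin S}n_j|z_j|\leqslant22\log N\Big(\|z\|_1+2t\max_{j\notin S}|z_j|\Big)\leqslant66\,\|z\|_1\log N.$$

Now consider the pairs $(f,i)\in\mathcal F_t\times S_0$. By (18) with $S'=S$, in at most $44t\log N$ of them does $i$ share its bucket with another member of $S$. The remaining pairs correspond to distinct buckets. By the last display, at most $66\sqrt{Kt}\log N$ of these are not quiet. The total number of pairs that are not quiet is thus at most
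$$110\sqrt{Kt}\,\log N\leqslant td_t/4.$$
This contradicts the choice of $S_0$ and proves the claim.

For the deterministic decoder, a strict majority of the selected functions is quiet for each good coordinate. By Chernoff's bound, the same holds for the randomized decoder, at all scales and for all good coordinates, with probability at least $1-1/N$. Assume that this event occurs.

If $f$ is quiet for $i$ and $|z_i|>\eta_t$, then the digits read from the bucket of $i$ are those of $i$. Hence a good coordinate either is a candidate, with a median accurate to within $\eta_t$, or has $|z_i|\leqslant\eta_t$. In both cases,

$$|z_i^{(t)}-z_i|\leqslant\eta_t\qquad\text{if $i$ is good at scale }t.\tag{19}$$

By the claim and (19), fewer than $3t$ entries of $z^{(2t)}-z^{(t)}$ exceed $2\eta_t$ in magnitude. So $\|D_t\|_\infty\leqslant2\eta_t$.

Assign each coordinate $i$ to the least scale $t<K$, if there is one, such that $i$ is bad at scale $2t$ or was set to zero in forming $D_t$. At most $5t$ coordinates are assigned to $t$. No coordinate is bad at scale 1, so by minimality each of them is good at scale $t$. For such a coordinate, $z_i^{(1)}$ and the terms with scale below $t$ telescope to $z_i^{(t)}$. Therefore
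$$|\hat z_i-z_i|\leqslant\eta_t+2\sum_{t'\geqslant t}\eta_{t'}\leqslant8\eta_t.$$
Each scale thus contributes at most $320\|z\|_1^2/K$ to the squared error.

An unassigned coordinate is good at scale $K$ and has $\hat z_i=z_i^{(K)}$. Among these coordinates, the $O(K\log N)$ candidates of scale $K$ contribute at most $\eta_K^2=\|z\|_1^2/K^2$ each. The others have $\hat z_i=0$ and $|z_i|\leqslant\eta_K$, so together they contribute at most $\eta_K\|z\|_1=\|z\|_1^2/K$. Adding all contributions proves (17), and hence Theorem 7. ∎

## References

[1] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104:535–543, 1991.

[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proc. 46th Allerton Conference*, 2008.

[3] R. Berinde, P. Indyk, and M. Ružić. Practical near-optimal sparse recovery in the $\ell_1$ norm. In *Proc. 46th Allerton Conference*, 2008.

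[4] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 27(3):265–274, 2009.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] J. Bourgain, S. Dirksen, and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geom. Funct. Anal.*, 25:1009–1088, 2015.

[7] E. J. Candès, J. K. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59(8):1207–1223, 2006.

[8] V. Chandar. *Sparse Graph Codes for Compression, Sensing, and Secrecy*. PhD thesis, MIT, 2010.

[9] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proc. ICALP*, 2002.

[10] S. Dirksen, G. Lecué, and H. Rauhut. On the gap between restricted isometry properties and sparse recovery conditions. *IEEE Trans. Inform. Theory*, 64(8), 2018.

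[11] A. Garnaev and E. D. Gluskin. The widths of Euclidean balls. *Dokl. Akad. Nauk SSSR*, 277:1048–1052, 1984.

[12] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. Algorithmic linear dimension reduction in the $\ell_1$ norm for sparse vectors. In *Proc. 44th Allerton Conference*, 2006.

[13] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. One sketch for all: fast algorithms for compressed sensing. In *Proc. STOC*, 2007.

[14] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, pages 84–106, 1988.

[15] V. Guruswami, J. R. Lee, and A. Wigderson. Euclidean sections with sublinear randomness and error-correction over the reals. In *Proc. RANDOM*, pages 444–454, 2008.

[16] V. Guruswami, J. R. Lee, and A. Wigderson. Expander codes over reals, Euclidean sections, and compressed sensing. In *Proc. 47th Allerton Conference*, 2009.

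[17] V. Guruswami, P. Manohar, and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.

[18] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35(1):73–101, 1964.

[19] P. Indyk and M. Ružić. Near-optimal sparse recovery in the $\ell_1$ norm. In *Proc. FOCS*, pages 199–207, 2008.

[20] B. S. Kashin. The widths of certain finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41(2):334–351, 1977.

[21] B. S. Kashin and V. N. Temlyakov. A remark on compressed sensing. *Math. Notes*, 82(5–6):748–755, 2007.

[22] J. Nelson and H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. In *Proc. STOC*, 2013.

[23] J. Nelson, H. L. Nguyễn, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.*, 441:152–167, 2014.

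[24] E. Ollila, H.-J. Kim, and V. Koivunen. Robust iterative hard thresholding for compressed sensing. In *Proc. ISCCSP*, 2014.

[25] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97(4):637–642, 1986.

[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
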